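# Multiscale Error Bounds for Weighted Lasso with Matérn-Correlated Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Lasso is used to predict land temperature from a gridded sea surface temperature field. Its finite sample error bound rests on a restricted eigenvalue (RE) condition, which degrades polynomially as the grid is refined. We prove a bound that contains the existing one and needs no RE condition when the design is sub-Gaussian with covariance comparable to a Matérn covariance. It covers every dimension, smoothness, support, weight vector and penalty level, once the sample size exceeds an explicit effective dimension. For Gaussian data on a full periodic grid, with smooth weights and large nonzero coefficients, we prove a matching lower bound on the prediction error, up to constants and a constant rescaling of the penalty. This lower bound requires smoothness $\nu<2-d/2$ in dimension $d$. For every $\nu$, we also treat distance weights and a support made of solid patches near the target, with opposite signs a correlation length apart. There weighted Lasso attains the minimax $\ell_2$ rate of an estimator that knows the support, with no logarithmic loss. This improves the RE bound by a power of the grid resolution.

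## Introduction

Climate fields are recorded on increasingly fine grids, while the records remain short. He et al. (2019) regress land temperature on sea surface temperature (SST) at $p$ ocean locations. They use a weighted Lasso whose weights grow with the distance from the land target. Their main theorem assumes an RE condition and a support contained among the $m$ smallest weights. For a suitable penalty it bounds the error $\Delta=\hat\theta-\theta^*$ by

$$\|\Delta\|_2\le \frac{c}{\sqrt n}\left(\sqrt m+\frac{\|w^\uparrow_{1:m}\|_2\sqrt{\log p}}{\tilde w_{\min}}\right).\tag{1}$$

Here $w^\uparrow_{1:m}$ lists the $m$ smallest weights and $\tilde w_{\min}$ is the next one.

The constant in (1) contains the reciprocal of the RE constant, and for spatial data this is large. Suppose the field has smoothness $\nu$ and its correlation length is $\ell$ grid cells. As soon as the support contains a short run of adjacent sites, the RE constant is $O(\ell^{-2\nu})$. The bound is therefore weak for the contiguous supports that distance weights are meant to find.

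In this paper we replace the RE condition by an analysis of the field across spatial scales. Our contributions are as follows.

1. We bound the prediction and $\ell_2$ errors for sub-Gaussian designs with Matérn-type covariance (Theorem 1). The bound consists of a capacity of the signed support, a weighted count of dyadic cubes, and a term that vanishes for smooth weights. It holds when $n$ exceeds a constant times their sum. Inequality (1) follows from the case $\ell=1$.
2. We show that the prediction bound is sharp when $\nu+d/2<2$, for Gaussian data on a full periodic grid with smooth weights and large coefficients (Theorem 2). This includes the exponential covariance in the plane.
3. For distance weights and $s$ active sites forming solid patches near the target, with opposite signs a distance $\ell$ apart, we obtain $\|\Delta\|_2\lesssim\sigma\ell^{\nu}\sqrt{s/n}$ (Corollary 1). The RE argument gives at best $\sigma\ell^{2\nu}\sqrt{m/n}$, with $m\ge s$. No estimator improves on our rate, even given the support and the signs (Theorem 3).

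**Organization of the paper:** After reviewing earlier work, we state the general bounds and apply them to distance weights. The proofs come last.

## Related work

Bounds under RE or compatibility conditions go back to Bickel, Ritov, and Tsybakov (2009). They were developed for weighted Lasso by van de Geer, Bühlmann, and Zhou (2011), and their logarithmic factor was sharpened by Bellec, Lecué, and Tsybakov (2018). Celentano, Montanari, and Wei (2023) characterize the Lasso for Gaussian designs with bounded condition number. Flinth (2016) optimizes weights for independent Gaussian designs. Lecué and Shang (2026) give matching upper and lower bounds for Gaussian designs with diagonal covariance, which covers weights by rescaling. We claim no novelty in the well-conditioned case $\ell=1$. Our subject is large $\ell$, where the condition number of the Matérn matrix has order $\ell^{2\nu+d}$.

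The closest work on correlated fields is by Koltchinskii and Minsker (2014). They prove oracle inequalities for $\ell_1$-penalized regression on a sub-Gaussian process, including stationary fields. Their bounds use the reproducing kernel norm of a subgradient, and an approximate dimension of the field on the set where that subgradient is large. Dalalyan, Hebiri, and Lederer (2017) and Ortelli and van de Geer (2021a; 2021b) use deterministic certificates that leave enough slack to cover the noise. This gives rates for trend filtering and its tensor version, up to logarithmic factors. Guntuboyina et al. (2020) obtain adaptive rates for one-dimensional trend filtering under spacing conditions. Our certificate depends on the noise and creates slack only where it is needed. This is how we handle arbitrary supports in any dimension without a logarithmic loss.

Several of our tools are borrowed. The reduction to a Gaussian distance from a scaled subdifferential follows Oymak and Hassibi (2016). For constant weights, our capacity is, up to normalization, the noiseless effective sparsity of Ortelli and van de Geer (2021a). Bellec (2018) showed that a quantity of this kind bounds the error from below for large signals. Lemmas 1 and 2 are lattice versions of standard atomic estimates (Frazier and Jawerth 1985), and we use a stopping rule of Calderón–Zygmund type. The new parts are the certificate in Proposition 1 and the matching family of test vectors.

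## Estimation Error Bound for Weighted Lasso

Let $y=X\theta^*+\epsilon\in\mathbb R^n$. For $\lambda>0$, let $\hat\theta$ be any minimizer of

$$\frac1{2n}\|y-X\theta\|_2^2+\lambda R(\theta),\qquad R(\theta)=\sum_{i\in\Omega}w_i|\theta_i|.\tag{2}$$

The covariates are indexed by an arbitrary set $\Omega$ of $p$ sites in the periodic grid $\mathbb T=(\mathbb Z/N\mathbb Z)^d$. Vectors on $\Omega$ are extended by zero. The weights are deterministic, positive, and defined on all of $\mathbb T$; any extension outside $\Omega$ may be used. Let $S\neq\emptyset$ be the support of $\theta^*$. Put $s=|S|$ and $\varsigma_i=\operatorname{sign}(\theta_i^*)$.

Fix $\nu>0$ and put $\alpha=\nu+d/2$. The correlation length $\ell\ge1$ is a power of two, and $N/\ell$ is an integer larger than a constant $C_0(d,\nu)$. Let $\mathcal L$ be the graph Laplacian of $\mathbb T$. The lattice Matérn covariance (Lindgren, Rue, and Lindström 2011) and its two dual norms are

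$$K=\ell^{-2\nu}(\ell^{-2}I+\mathcal L)^{-\alpha},\qquad \|\mu\|_K^2=\mu^TK\mu,\qquad \|f\|_H^2=f^TK^{-1}f.$$

The diagonal entries of $K$ have order one.

**Assumptions:** The rows $x_1,\dots,x_n$ of $X$ are independent and centered, with common covariance $\Sigma$. The noise variables are i.i.d., centered and independent of $X$, with $\|\epsilon_1\|_{\psi_2}\le2\sigma$. We use two conditions, each for all $\mu\in\mathbb R^\Omega$.

1. $\|\langle x_j,\mu\rangle\|_{\psi_2}\le L\|\mu\|_K$ for every $j$.
2. $\mu^T\Sigma\mu\ge\kappa\|\mu\|_K^2$.

Together they make $\|\Delta\|_K^2$ comparable to the excess prediction risk $\Delta^T\Sigma\Delta$. By *Gaussian data* we mean $x_j\sim\mathcal N(0,\Sigma)$ and $\epsilon_j\sim\mathcal N(0,\sigma^2)$.

The usual Gaussian Matérn field on $\mathbb R^d$, sampled on a finite $\Omega\subset\mathbb Z^d$, satisfies both conditions for large $N$, with $L,\kappa$ depending only on $d,\nu$. Indeed, its aliased spectral density on $[-\pi,\pi]^d$ is comparable to $\ell^{-2\nu}(\ell^{-2}+|\xi|^2)^{-\alpha}$. So is the symbol of $K$, and the entries of $K$ converge to the Fourier coefficients of that symbol as $N\to\infty$.

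For $r\in\{1,2,4,\dots,\ell\}$, let $\mathcal D_r$ be the family of cubes $rj+[0,r)^d$, $j\in\mathbb Z^d$, in the torus. These are the *dyadic cubes*. Write $r_Q$ for the side of $Q$, and $aQ$ for the closed concentric cube of side $ar_Q$. Put

$$\rho_r=(r/\ell)^\nu,\qquad\rho_Q=\rho_{r_Q}.$$

This is the amplitude of the field's component at scale $r$. The bound uses three quantities.

* The **capacity** of the signed support is
$$\mathrm{Cap}=\min\{\|f\|_H^2:\ |f_i|\le w_i\text{ on }\mathbb T,\ f_i=w_i\varsigma_i\text{ on }S\}.$$
* Let $\bar w_Q=0$ if $Q$ meets $S$, and $\bar w_Q=\min_{Q\cap\Omega}w$ otherwise. The **cube count** is
$$D(\tau)=\sum_{Q:\,Q\cap\Omega\ne\emptyset}\exp(-\tau^2\bar w_Q^2/\rho_Q^2).$$
* Fix $B\ge2$. The **irregularity** $J$ is the number of dyadic cubes of side at least 2 with $\max_{3Q}w>B\min_{3Q}w$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,\nu,L,\kappa,B$, and on $B_0$ and $h$ once these are introduced.

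**Theorem 1.** *There are constants $c,C>0$ such that the following holds. Let $\lambda>0$ and $1\le t\le n$, and put*

$$\tau=\lambda\sqrt n/\sigma,\qquad\mathcal E=\tau^2\,\mathrm{Cap}+D(c\tau)+J.$$

*(a) Under Assumption 1, with probability at least $1-3e^{-t}$,*

$$\frac1n\|X\Delta\|_2^2\le C\sigma\sqrt{\frac{\mathcal E+t}n}\;\|\Delta\|_K.$$

*(b) Under Assumptions 1 and 2, if $n\ge C(\mathcal E+t)$, then with probability at least $1-5e^{-t}$,*

$$\|\Delta\|_K\le C\sigma\sqrt{\frac{\mathcal E+t}n},\qquad\|\Delta\|_2\le C\sigma\ell^{\nu}\sqrt{\frac{\mathcal E+t}n}.\tag{3}$$

**Remark 1.** Take $\ell=1$ and place the covariates at arbitrary sites. Then $K$ is comparable to $I$, and Assumption 1 is the sub-Gaussian assumption of He et al. (2019). Moreover $J=0$, $\mathrm{Cap}\asymp\|w_S\|_2^2$, and

$$D(c\tau)=s+\sum_{i\in\Omega\setminus S}e^{-c^2\tau^2w_i^2}.$$

Their choice of $\lambda$, with a large enough constant, makes this at most $m+1$. Their RE condition bounds the left side of (a) below by a multiple of $\|\Delta\|_2^2$. Part (a) with $t\asymp m$ therefore gives (1), with $\|w_S\|_2$ in place of $\|w^\uparrow_{1:m}\|_2$.

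**Remark 2.** Let $T(S)$ be the number of dyadic cubes that meet $S$. Then $s\le T(S)\le s\log_2(2\ell)$, and $D(\tau)$ decreases to $T(S)$ as $\tau$ grows. For a connected support, $T(S)\lesssim s+\log(2\ell)$. Thus the bound rewards contiguity although the penalty has no term that couples neighbors.

**Remark 3.** Suppose the weights are proportional to the distance from a point off the grid. Then only boundedly many cubes per scale are irregular. Hence $J\lesssim T(S)$, and $J$ can be dropped from $\mathcal E$.

Call the weights *smooth* if, for some constant $B_0$, all $i\in\mathbb T$, all coordinate vectors $e$, and all integers $1\le r<\ell$,

$$w_{i+re}+w_{i-re}-2w_i\le B_0(r/\ell)^2w_i.\tag{4}$$

This implies $w_{i\pm re}\le(2+B_0)w_i$. For smooth weights we take $B=(2+B_0)^{6d}$, so that $J=0$.

**Theorem 2.** *Assume the hypotheses of Theorem 1(b), Gaussian data, $\Omega=\mathbb T$, and*

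$$\min_{i\in S}|\theta_i^*|\ge C\sigma\ell^\nu\sqrt{(\mathcal E+t)/n}.$$

*Then, with probability at least $1-7e^{-t}$,*

$$\frac n{\sigma^2}\|\Delta\|_K^2\ge c\,(\tau^2\,\mathrm{Cap}+s)-Ct.$$

*If also $\nu+d/2<2$ and the weights are smooth, then with the same probability*

$$\frac n{\sigma^2}\|\Delta\|_K^2\ge c\,\big(\tau^2\,\mathrm{Cap}+D(C\tau)\big)-Ct.\tag{5}$$

**Remark 4.** Apart from constant factors and the deviation term $t$, the bounds (3) and (5) differ only in the constant inside $D$. When $D(c\tau)\lesssim T(S)$, both give the prediction risk

$$\lambda^2\,\mathrm{Cap}+\sigma^2T(S)/n.$$

## Distance Weights for Land Temperature Prediction

Let $o$ be the target location. Fix a positive, nondecreasing $C^\infty$ function $h$ on $[0,\infty)$ that is constant near zero and satisfies $h(x)=x$ for $x\ge1$. Set

$$w_i=h(\operatorname{dist}(i,o)/\ell),\tag{6}$$

where dist is Euclidean distance on the torus. These are the weights of He et al. (2019), flattened within one correlation length of the target.

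**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose $S$ has $q$ nearest-neighbor connected components, and active sites of opposite signs are at least $\ell$ apart. Suppose $S$ lies within distance $a\ell$ of $o$, with $N\ge2(a+1)\ell$. For the weights (6) and $\lambda=\sigma/\sqrt n$, Theorem 1(b) holds with $\mathcal E$ replaced by*

$$s+q\log(2\ell)+(1+a)^2(q+s/\ell).\tag{7}$$

*For ordinary Lasso with $\lambda=C\sigma\sqrt{\log(2p)/n}$, the same holds with $\log(2p)$ in place of $(1+a)^2$, wherever $S$ lies.*

Let $\nu'=\lfloor\nu\rfloor+1$. A *run* is a set of $\nu'+1$ consecutive active sites along a coordinate axis. Let $s^\circ$ be the number of sites that belong to some run.

**Theorem 3.** *Assume Gaussian data and Assumption 1, and fix $S$ and $\varsigma$. For every estimator $\tilde\theta$, which may depend on $S,\varsigma,\Sigma,\sigma$, there is a $\theta^*$ with this support and these signs such that*

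$$\mathbb P\left(\|\tilde\theta-\theta^*\|_2^2\ge c\,\sigma^2\ell^{2\nu}s^\circ/n\right)\ge1/7.$$

**Remark 5.** In Corollary 1, suppose $a$ is bounded and the patches are *solid*, meaning $s^\circ\gtrsim s$ and $s\gtrsim q\log(2\ell)$. Then $n\gtrsim s$ samples give

$$\|\Delta\|_2\lesssim\sigma\ell^\nu\sqrt{s/n}$$

with probability at least $1-5e^{-s}$. By Theorem 3 this is the minimax rate with known support. Neither the rate nor the penalty involves $p$.

For comparison, (13) below gives a vector supported on $S$ with Rayleigh quotient $O(\ell^{-2\nu})$. The RE constant is therefore $O(\ell^{-2\nu})$, and the constant in (1) is at least of order $\sigma\ell^{2\nu}$. We gain at least a factor of order $\ell^\nu$, and we remove the $\log p$ term.

## Proofs

The directional derivative of $R$ at $\theta^*$ is the sublinear function

$$R'(\mu)=\sum_{i\in S}w_i\varsigma_i\mu_i+\sum_{i\in\Omega\setminus S}w_i|\mu_i|.$$

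Both the upper and the lower bound are expressed through

$$V_\tau(z)=\max\{\langle z,\mu\rangle-\tau R'(\mu):\ \mu\in\mathbb R^\Omega,\ \|\mu\|_K\le1\}\ge0.$$

Throughout, $Z\sim\mathcal N(0,K)$.

### Decomposition into scales

Let $k$ be the smallest even integer greater than $\alpha$, and let $A=k+6$. We take $C_0=4A$, so that enlarged cubes do not wrap around the torus.

Split the frequencies $\xi\in(2\pi/N)\mathbb Z^d\cap(-\pi,\pi]^d$ into shells

$$\Xi_r=\{\pi/(2r)<|\xi|_\infty\le\pi/r\}\quad(r<\ell),\qquad\Xi_\ell=\{|\xi|_\infty\le\pi/\ell\}.$$

Then $|\Xi_r|\asymp(N/r)^d$, and the eigenvalues of $K$ satisfy $\hat K(\xi)\asymp\rho_r^2r^d$ on $\Xi_r$. Let $f_r$ be the projection of $f\in\mathbb R^{\mathbb T}$ on $\Xi_r$. We extend it to the continuous torus as the real part of its Fourier sum. Thus

$$f=\sum_rf_r,\qquad\|f\|_H^2=\sum_r\|f_r\|_H^2,\qquad\|f_r\|_H^2\asymp\rho_r^{-2}r^{-d}\|f_r\|_2^2.\tag{8}$$

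The norms in (8) are taken on the grid. For a smooth function $g$, put

$$[g]_Q=\max_{|\beta|\le k}\;r_Q^{|\beta|}\sup_{AQ}|\partial^\beta g|.$$

Fix smooth functions $\phi_Q,\psi_Q$ with values in $[0,1]$, supported in $2Q$, with $[\phi_Q]_Q,[\psi_Q]_Q\lesssim1$. Choose them so that $\sum_{Q\in\mathcal D_r}\phi_Q=1$ and $\psi_Q=1$ on $Q$.

**Lemma 1.** *If each $g_Q$ is smooth and supported in $2Q$, then*

$$\Big\|\sum_Qg_Q\Big\|_H^2\lesssim\sum_Q\rho_Q^{-2}[g_Q]_Q^2.$$

*Proof.* Put $g^{(r)}=\sum_{Q\in\mathcal D_r}g_Q$ and $\eta_r^2=\rho_r^{-2}\sum_{Q\in\mathcal D_r}[g_Q]_Q^2$. Supports at one scale have bounded overlap, and differences are bounded by derivatives. Hence

$$\|g^{(r)}\|_2\lesssim r^{d/2}\rho_r\eta_r,\qquad\|\mathcal L^{k/2}g^{(r)}\|_2\lesssim r^{d/2-k}\rho_r\eta_r.$$

For $r'\ge r$, the first bound and (8) give $\|(g^{(r)})_{r'}\|_H\lesssim(r/r')^\alpha\eta_r$. For $r'<r$, the eigenvalues of $\mathcal L$ on $\Xi_{r'}$ are at least $c/r'^2$. The second bound then gives $\|(g^{(r)})_{r'}\|_H\lesssim(r'/r)^{k-\alpha}\eta_r$. Both factors are summable over dyadic ratios, so Young's convolution inequality proves the claim. ∎

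For $Q\in\mathcal D_r$, define

$$a_Q(f)=\frac{[f_r]_Q}{\rho_r},\qquad M_Q(f)=\sum_{r'\le r}\sup_{AQ}|f_{r'}|,\qquad G_Q(f)=r^k\sum_{r'>r}\max_{|\beta|=k}\sup_{AQ}|\partial^\beta f_{r'}|.$$

**Lemma 2.** *For every $f\in\mathbb R^{\mathbb T}$,*

$$\sum_Q\rho_Q^{-2}\big(M_Q(f)^2+G_Q(f)^2\big)\lesssim\|f\|_H^2.$$

*Moreover, $\zeta_Q=a_Q(Z)+M_Q(Z)/\rho_Q$ satisfies $\|\zeta_Q\|_{\psi_2}\lesssim1$.*

*Proof.* The scaled Sobolev inequality gives

$$[g]_Q^2\lesssim r^{-d}\sum_{|\beta|\le k+d}r^{2|\beta|}\int_{AQ}|\partial^\beta g|^2.\tag{9}$$

Apply it to $f_r$, sum over $Q\in\mathcal D_r$, and use Parseval's identity and (8). We get

$$\eta_r^2:=\sum_{Q\in\mathcal D_r}a_Q(f)^2\lesssim\|f_r\|_H^2.$$

For $r'\le r$, each cube of $\mathcal D_{r'}$ meets boundedly many $AQ$ with $Q\in\mathcal D_r$. For $r'>r$, each $P\in\mathcal D_{r'}$ has $(r'/r)^d$ descendants $Q\in\mathcal D_r$, and these satisfy $AQ\subset AP$. Minkowski's inequality therefore gives

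$$\Big(\sum_{Q\in\mathcal D_r}\frac{M_Q(f)^2+G_Q(f)^2}{\rho_r^2}\Big)^{1/2}\lesssim\sum_{r'\le r}(r'/r)^\nu\eta_{r'}+\sum_{r'>r}(r/r')^{k-\alpha}\eta_{r'}.$$

Young's inequality proves the first claim.

For the second claim, at every point $x$,

$$\mathbb E|\partial^\beta Z_r(x)|^2\le N^{-d}\sum_{\xi\in\Xi_r}|\xi|^{2|\beta|}\hat K(\xi)\lesssim r^{-2|\beta|}\rho_r^2.$$

By (9), $\mathbb Ea_Q(Z)^2\lesssim1$. Since $a_Q$ is a seminorm of a Gaussian vector, $\|a_Q(Z)\|_{\psi_2}\lesssim1$. Cover $AQ$ by $O((r/r')^d)$ cubes of side $r'$. The sub-Gaussian maximal inequality gives

$$\|M_Q(Z)\|_{\psi_2}\lesssim\sum_{r'\le r}\rho_{r'}\sqrt{\log(2r/r')}\lesssim\rho_r.\qquad∎$$

### A certificate adapted to the noise

**Proposition 1.** *There is $c_0=c_0(d,\nu,B)>0$ such that, for every $\tau>0$,*

$$\mathbb EV_\tau(Z)^2\lesssim\tau^2\,\mathrm{Cap}+D(c_0\tau)+J.$$

*Proof.* Put $b=\tau w$. Let $u$ be $\tau$ times the minimizer defining Cap. Then $|u|\le b$ on $\mathbb T$, $u=b\varsigma$ on $S$, and $\|u\|_H^2=\tau^2\mathrm{Cap}$. We construct a random vector $v$ with

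$$v=u\text{ on }S,\qquad|v|\le b\text{ on }\Omega.\tag{10}$$

Any such $v$ satisfies $\langle v,\mu\rangle\le\tau R'(\mu)$, and hence $V_\tau(Z)\le\|Z-v\|_H$.

If $\ell=1$, then $\|\cdot\|_H\asymp\|\cdot\|_2$. Take $v=u$ on $S$, and elsewhere take $v=Z$, clipped to $[-b_i,b_i]$ at sites $i\in\Omega\setminus S$. Then

$$\mathbb E\|Z-v\|_H^2\lesssim\|b_S\|_2^2+s+\sum_{i\in\Omega\setminus S}e^{-cb_i^2},$$

which proves the claim. From now on assume $\ell\ge2$.

*Step 1: a stopping rule.* Put $n_0=2\cdot3^d$ and $b_Q=\min_{AQ\cap\mathbb T}b$. Call $Q$ *quiet* if all four conditions below hold, and *loud* otherwise:

- (i) $AQ\cap S=\emptyset$;
- (ii) $\max_{AQ\cap\mathbb T}b\le B^Ab_Q$;
- (iii) $M_Q(u)\le b_Q/2$;
- (iv) $M_Q(Z)\le b_Q/(2n_0)$.

Each condition passes from $Q$ to any dyadic $P$ with $r_P\le r_Q$ and $AP\subset AQ$. In particular, ancestors of loud cubes are loud.

Let $\mathcal A$ be the family of loud cubes meeting $\Omega$. Let $\mathcal W$ be the family of maximal quiet cubes meeting $\Omega$. Every site of $\Omega$ either belongs to exactly one member of $\mathcal W$, or belongs only to loud cubes. By (i), sites of $S$ are of the second kind.

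The cubes $2Q$, $Q\in\mathcal W$, overlap at most $n_0$ times. To see this, suppose $P,Q\in\mathcal W$ satisfy $2P\cap2Q\ne\emptyset$ and $r_P\le r_Q/4$. The parent $P'$ of $P$ has side at most $r_Q/2$. Its center is within sup-distance $11r_Q/8$ of the center of $Q$. Since $A\ge6$, we have $AP'\subset AQ$. Thus $P'$ is quiet, contradicting the maximality of $P$. At most two side lengths can therefore occur at a point, each at most $3^d$ times.

*Step 2: the construction.* Let $\Psi_r$ be the sum of $\phi_P$ over those $P\in\mathcal D_r$ for which $2P$ meets a member of $\mathcal A\cap\mathcal D_r$. Then $0\le\Psi_r\le1$, and $\Psi_r=1$ on every member of $\mathcal A\cap\mathcal D_r$. For $Q\in\mathcal W$, put

$$\gamma_Q=\frac{2M_Q(Z)}{b_Q}\le\frac1{n_0},\qquad U_Q=\sum_{r>r_Q}u_r.$$

By Step 1, $\chi=\sum_{Q\in\mathcal W}\gamma_Q\psi_Q$ takes values in $[0,1]$. Define

$$F_1=\sum_r\Psi_rZ_r,\qquad F_2=\sum_{Q\in\mathcal W}\gamma_Q\psi_QU_Q,\qquad v=(Z-F_1)+(u-F_2).$$

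The term $F_1$ removes the noise on loud cubes. The term $F_2$ shrinks $u$ to make room for the noise that remains.

We check (10). At a site of $\Omega$ belonging only to loud cubes, $Z=F_1$. At a site $i\in\Omega\cap Q$ with $Q\in\mathcal W$, we have $\Psi_r(i)=1$ for all $r>r_Q$. Hence

$$|(Z-F_1)(i)|\le M_Q(Z)=\gamma_Qb_Q/2\le\chi(i)b_i/2.$$

Condition (iii) gives $|u-U_Q|\le b_Q/2\le b/2$ on $AQ\cap\mathbb T$. Consequently

$$|u-F_2|=\Big|(1-\chi)u+\sum_{Q\in\mathcal W}\gamma_Q\psi_Q(u-U_Q)\Big|\le(1-\chi)b+\chi b/2.$$

Adding the two bounds gives $|v|\le b$ on $\Omega$. On $S$, we have $Z=F_1$, and $F_2=0$ by (i). This proves (10).

*Step 3: the cost.* We have $Z-v=F_1+F_2-u$. If $2P$ meets a cube $Q$ of the same size, then $2P\subset AQ$. Lemma 1 and the product rule give

$$\|F_1\|_H^2\lesssim\sum_{Q\in\mathcal A}a_Q(Z)^2.$$

For $Q\in\mathcal W$, we claim that

$$[U_Q]_Q\lesssim\max_{AQ\cap\mathbb T}|U_Q|+G_Q(u)\lesssim b_Q+G_Q(u).$$

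The first inequality follows by subtracting a Taylor polynomial of degree less than $k$. The cube $AQ$ contains a product grid of $k^d$ lattice points with spacing $r_Q$. After scaling, the values on this grid control all derivatives of such a polynomial. The second inequality follows from $|u|\le b$, (ii) and (iii).

If $r_Q=\ell$, then $U_Q=0$. Using $\gamma_Qb_Q=2M_Q(Z)$ and $\gamma_Q\le1$, Lemmas 1 and 2 give

$$\|F_2\|_H^2\lesssim\|u\|_H^2+\sum_{Q\in\mathcal W,\ r_Q<\ell}\rho_Q^{-2}M_Q(Z)^2.$$

Each cube in the last sum has a parent $P\in\mathcal A$, with $M_Q(Z)\le M_P(Z)$ and $\rho_P=2^\nu\rho_Q$. Therefore

$$\|Z-v\|_H^2\lesssim\|u\|_H^2+\sum_{Q\in\mathcal A}\zeta_Q^2.\tag{11}$$

*Step 4: expectations.* Conditions (i)–(iii) are deterministic, and $\mathbb E\zeta_Q^2\lesssim1$. It suffices to count the cubes that fail them, and then treat (iv).

At most $CT(S)\le CD(c_0\tau)$ cubes fail (i).

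Any two sites of $AQ$ can be joined inside $AQ$ by $A$ steps of sup-length at most $r_Q$. So if $r_Q\ge2$ and (ii) fails, then $AQ$ meets a cube of the same size that is counted by $J$. A unit cube failing (ii) has a parent failing (ii). Hence at most $CJ$ cubes fail (ii).

All remaining cubes meeting $\Omega$ have $b_Q\ge B^{-A}\tau\bar w_Q$. Suppose one of them fails (iii). If $b_Q\le\rho_Q$, it contributes at least $e^{-1}$ to $D(c_0\tau)$, provided $c_0\le B^{-A}$. Otherwise $M_Q(u)>\rho_Q/2$, and Lemma 2 allows only $C\|u\|_H^2$ such cubes.

Finally, failure of (iv) implies $\zeta_Q>b_Q/(2n_0\rho_Q)$. For small enough $c_0$, Lemma 2 gives

$$\mathbb E\big[\zeta_Q^2\,\mathbf 1\{\zeta_Q>b_Q/(2n_0\rho_Q)\}\big]\lesssim\exp(-c_0^2\tau^2\bar w_Q^2/\rho_Q^2).$$

Summing these bounds in (11) completes the proof. ∎

### Proof of Theorem 1

We use two standard results (Vershynin 2018, Chapters 8 and 9; Liaw et al. 2017). Let $\mathcal T\ni0$ be bounded in a Euclidean space, and let $g$ be standard Gaussian. Put

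$$\omega=\mathbb E\sup_{\mu\in\mathcal T}\langle g,\mu\rangle+\sqrt t\,\sup_{\mu\in\mathcal T}\|\mu\|_2.$$

Each of the following holds with probability at least $1-2e^{-t}$.

* *Talagrand's comparison inequality.* If $Y_0=0$ and $\|Y_\mu-Y_{\mu'}\|_{\psi_2}\le L'\|\mu-\mu'\|_2$, then $\sup_{\mathcal T}|Y_\mu|\le CL'\omega$.
* *Matrix deviation inequality.* If $X'$ has $n$ independent isotropic rows of sub-Gaussian norm at most $L'$, then $\sup_{\mathcal T}\big|\|X'\mu\|_2-\sqrt n\|\mu\|_2\big|\le CL'^2\omega$.

Let $C_1=C_1(L)\ge1$ be a constant fixed below. Put

$$\tau_0=\frac{\tau}{2C_1},\qquad\Lambda=\mathbb EV_{\tau_0}(Z)+\sqrt t,\qquad z=\frac{X^T\epsilon}{\sigma\sqrt n},$$

$$\mathcal T=\{\mu\in\mathbb R^\Omega:\|\mu\|_K\le1,\ \tau_0R'(\mu)\le\Lambda\}.$$

Proposition 1 gives $\Lambda^2\lesssim\mathcal E+t$, with $c=c_0/(2C_1)$ in the definition of $\mathcal E$. The definition of $V_{\tau_0}$ gives $\mathbb E\sup_{\mathcal T}\langle Z,\mu\rangle\le2\Lambda$.

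Markov's inequality gives $\|\epsilon\|_2^2\le8\sigma^2n$ with probability at least $1-e^{-n}$. Conditionally on such an $\epsilon$, the process $\langle z,\mu\rangle$ has sub-Gaussian increments bounded by $CL\|\mu-\mu'\|_K$. The comparison inequality gives $\sup_{\mathcal T}\langle z,\mu\rangle\le C_1\Lambda$, which fixes $C_1$. By positive homogeneity, with probability at least $1-3e^{-t}$,

$$\langle z,\mu\rangle\le\max\{C_1\Lambda\|\mu\|_K,\ \tau R'(\mu)/2\}\quad\text{for all }\mu.$$

On this event, every $\mu$ with $\langle z,\mu\rangle\ge\tau R'(\mu)$ belongs to the cone

$$\mathcal C=\{\mu:\tau_0R'(\mu)\le\Lambda\|\mu\|_K\}.$$

Indeed, outside $\mathcal C$ we have $R'(\mu)>0$ and $\langle z,\mu\rangle\le\tau R'(\mu)/2$. In particular, any maximizer defining $V_\tau(z)$ lies in $\mathcal C$. The capacity minimizer $f$ gives $R'(\mu)\ge\langle f,\mu\rangle\ge-\sqrt{\mathrm{Cap}}\,\|\mu\|_K$. It follows that

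$$V_\tau(z)\le C_1\Lambda+\tau\sqrt{\mathrm{Cap}}\lesssim\sqrt{\mathcal E+t}.$$

The optimality condition for (2) is

$$X^T(\epsilon-X\Delta)/n=\lambda\hat v,\qquad\hat v\in\partial R(\hat\theta).\tag{12}$$

By convexity, $\langle\hat v,\Delta\rangle\ge R(\hat\theta)-R(\theta^*)\ge R'(\Delta)$. Hence

$$0\le\frac1n\|X\Delta\|_2^2\le\frac\sigma{\sqrt n}\big(\langle z,\Delta\rangle-\tau R'(\Delta)\big)\le\frac\sigma{\sqrt n}V_\tau(z)\|\Delta\|_K.$$

This proves (a), and also shows $\Delta\in\mathcal C$.

For (b), apply the matrix deviation inequality to $X\Sigma^{-1/2}$ and $\Sigma^{1/2}\mathcal T$. The rows have sub-Gaussian norm at most $L/\sqrt\kappa$. Since $\mu^T\Sigma\mu\lesssim\|\mu\|_K^2$, the Sudakov–Fernique inequality gives $\omega\lesssim\Lambda$. So for $n\ge C\Lambda^2$, outside a further event of probability $2e^{-t}$,

$$\|X\mu\|_2^2/n\asymp\|\mu\|_K^2\quad\text{for all }\mu\in\mathcal C.$$

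Together with (a), this gives the first bound in (3). The second follows from $K\succeq(1+4d)^{-\alpha}\ell^{-2\nu}I$. ∎

### Proof of Theorem 2

Work on the event constructed in the proof of Theorem 1(b). The assumption on $\min_S|\theta_i^*|$ implies that $\hat\theta$ has signs $\varsigma$ on $S$. Thus the subgradient in (12) satisfies $\langle\hat v,\mu\rangle\le R'(\mu)$ for every $\mu$. Take $\mu$ to be a maximizer defining $V_\tau(z)$. Both $\mu$ and $\Delta$ lie in $\mathcal C$, so

$$\frac\sigma{\sqrt n}V_\tau(z)\le\frac1n\langle X\mu,X\Delta\rangle\lesssim\|\Delta\|_K.$$

Outside another event of probability $e^{-n}$, we also have $\|\epsilon\|_2^2\ge c\sigma^2n$. Condition on an $\epsilon$ with $c\le\|\epsilon\|_2^2/(\sigma^2n)\le8$. Then $z$ is centered Gaussian with covariance comparable to $K$. Also, $V=V_\tau(z)$ is a $C$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $V^2\ge c\,\mathbb EV^2-Ct$ with probability at least $1-e^{-t}$. It remains to bound this conditional second moment from below.

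*Capacity and support size.* Since $\Omega=\mathbb T$, the function $R'$ is the support function of the feasible set defining Cap. Jensen's inequality and the minimax theorem give

$$\mathbb EV\ge V_\tau(0)=\tau\sqrt{\mathrm{Cap}}.$$

On vectors supported in $S$, the function $R'$ is linear. Restricting to these vectors gives

$$\mathbb EV^2\ge\operatorname{tr}\big(K_{SS}^{-1}\operatorname{Cov}(z_S)\big)\gtrsim s.$$

This proves the first assertion.

*The cube count.* Now assume (4) and $\alpha<2$, so that $k=2$. For each dyadic $Q$, choose a site $i=i_Q\in Q$. Take it in $S$ if possible, and otherwise take it to minimize $w$. Put $\varsigma_Q=\varsigma_i$ in the first case and $\varsigma_Q=1$ in the second. With $r=r_Q$ and $\mathbf 1_i$ the indicator of site $i$, define

$$\mu_Q=\begin{cases}\varsigma_Q\rho_r^{-1}(\mathbf 1_{i+re_1}+\mathbf 1_{i-re_1}-2\cdot\mathbf 1_i),&r<\ell,\\-\varsigma_Q\mathbf 1_i,&r=\ell.\end{cases}$$

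We need three properties of these vectors.

First, $\|\mu_Q\|_K\gtrsim1$. For $r<\ell$, at least a $1/d$ fraction of $\Xi_r$ has $|\xi_1|>\pi/(2r)$, and there $2-2\cos(r\xi_1)\ge2$. The claim follows from $\hat K\asymp\rho_r^2r^d$ and $|\Xi_r|\asymp(N/r)^d$. For $r=\ell$, it follows from $K_{ii}\gtrsim1$.

Second, split any $f$ into scales at most $r$ and scales above $r$. Since $k=2$, this gives

$$|\langle f,\mu_Q\rangle|\lesssim\rho_Q^{-1}\big(M_Q(f)+G_Q(f)\big).$$

Lemma 2 and duality yield $\|\sum_Qc_Q\mu_Q\|_K^2\lesssim\sum_Qc_Q^2$ for all real coefficients $c_Q$.

Third, (4) gives $R'(\mu_Q)\le\beta_Q$, where

$$\beta_Q=\begin{cases}B_0(r/\ell)^{2-\nu}w_{i_Q},&Q\cap S\ne\emptyset,\\(4+B_0)\bar w_Q/\rho_Q,&Q\cap S=\emptyset.\end{cases}$$

In the first case, the central site contributes the negative term $-2w_i/\rho_r$ if $r<\ell$, and $R'(\mu_Q)<0$ if $r=\ell$.

Now choose $c_Q=(\langle z,\mu_Q\rangle-\tau\beta_Q)_+$ and test $V$ in the direction $\sum_Qc_Q\mu_Q$. Sublinearity of $R'$ and the second property give $V^2\gtrsim\sum_Qc_Q^2$. By the first property and the Gaussian lower tail bound,

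$$\mathbb EV^2\gtrsim\sum_Q\exp(-C\tau^2\beta_Q^2).$$

For cubes that miss $S$, these terms dominate the corresponding terms of $D(C'\tau)$, for a constant $C'$. For cubes that meet $S$, use $1\le e^{-x}+x$ with $x=C\tau^2\beta_Q^2$. Since $4-2\nu-d>0$,

$$\sum_{Q\cap S\ne\emptyset}\beta_Q^2\lesssim\sum_{\substack{P\in\mathcal D_\ell\\P\cap S\neq\emptyset}}\max_{P\cap S}w^2\sum_r(r/\ell)^{4-2\nu-d}\lesssim\sum_{P\in\mathcal D_\ell}M_P(f)^2\lesssim\mathrm{Cap},$$

where $f$ is the capacity minimizer. Therefore

$$D(C'\tau)\lesssim\mathbb EV^2+\tau^2\,\mathrm{Cap}\lesssim\mathbb EV^2,$$

which proves (5). ∎

### Proof of Corollary 1

The function $x\mapsto h(|x|/\ell)$ has Hessian bounded by $C\ell^{-2}$ and is at least $h(0)>0$. The weights (6) are a minimum of its translates. They therefore satisfy (4), and $J=0$.

A connected set of $s_j$ sites is covered by a lattice walk of at most $2s_j$ steps. Each stretch of $r$ steps meets at most $2^d$ cubes of side $r$. Thus $S$ meets at most $C(q+s/r)$ cubes of $\mathcal D_r$, and

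$$T(S)\lesssim s+q\log(2\ell).$$

Here $\tau=1$. Grouping the other cubes by their ancestors in $\mathcal D_\ell$ gives

$$D(c)-T(S)\le\sum_{P\in\mathcal D_\ell}\sum_{j\ge0}2^{jd}\exp\!\Big(-c'4^{j\nu}\big(1+\operatorname{dist}(P,o)/\ell\big)^2\Big)\lesssim1.$$

For the capacity, start with the function equal to $\pm1$ on the $\ell/4$-neighborhoods of the positive and negative active sites, and zero elsewhere. Convolve it with a smooth probability density supported in the ball of radius $\ell/4$, and call the result $g$. Then $|g|\le1$ and $g=\varsigma$ on $S$. So $f=wg$ is feasible, with $w$ extended by (6).

The condition on $N$ makes $w$ smooth on the support of $g$. In the expansion $f=\sum_{P\in\mathcal D_\ell}\phi_Pf$, at most $C(q+s/\ell)$ terms are nonzero. Each has $[\phi_Pf]_P\lesssim1+a$. Lemma 1 gives

$$\mathrm{Cap}\lesssim(1+a)^2(q+s/\ell),$$

which proves (7).

For $w\equiv1$, we have $J=0$, and the same construction gives $\mathrm{Cap}\lesssim q+s/\ell$. With $\tau=C\sqrt{\log(2p)}$,

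$$D(c\tau)-T(S)\le p\sum_{j\ge0}\exp(-c^2\tau^24^{j\nu})\lesssim1.\qquad∎$$

### Proof of Theorem 3

Assume $s^\circ>0$. A maximal family of disjoint runs has $m_0\gtrsim s^\circ$ members. Let $\mu_1,\dots,\mu_{m_0}$ be the difference stencils of order $\nu'$ on these runs. They are orthogonal, and $\|\mu_j\|_2\ge1$. Their Fourier transforms are $O(r^{-\nu'})$ on $\Xi_r$. Since $\nu'>\nu$,

$$\mu_j^T\Sigma\mu_j\lesssim\|\mu_j\|_K^2\lesssim\sum_r\rho_r^2r^{-2\nu'}\lesssim\ell^{-2\nu}.\tag{13}$$

We apply Assouad's argument. For $\eta\in\{\pm1\}^{m_0}$, put

$$\theta_\eta=\theta^0+\delta\sum_j\eta_j\mu_j,\qquad\delta=c\sigma\ell^\nu/\sqrt n.$$

Choose $\theta^0$ with support $S$, signs $\varsigma$, and entries so large that every $\theta_\eta$ has the same signs. For small $c$, changing one $\eta_j$ changes the law of the data by a Kullback–Leibler divergence

$$2n\delta^2\mu_j^T\Sigma\mu_j/\sigma^2\le1/2.$$

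Let $\eta$ be uniform, and estimate $\eta_j$ by the sign of $\langle\tilde\theta-\theta^0,\mu_j\rangle$. By Pinsker's inequality, each estimate is wrong with probability at least $1/4$. The number of errors is at most $m_0$ and has mean at least $m_0/4$. It is therefore at least $m_0/8$ with probability at least $1/7$. By orthogonality, each error contributes at least $\delta^2$ to $\|\tilde\theta-\theta_\eta\|_2^2$. The claimed bound thus holds for some fixed $\eta$. ∎

## Conclusions

For Matérn-type designs, the error of weighted Lasso is controlled by a capacity and a count of dyadic cubes, with no RE condition. For solid patches near the target with separated signs, distance weights attain the known-support minimax $\ell_2$ rate.

Two questions remain open. We prove the full prediction lower bound only for $\nu+d/2<2$, under the hypotheses of Theorem 2, and smoother fields may call for a smaller count. We also do not determine the exact $\ell_2$ error for scattered supports or for adjacent coefficients of opposite sign.
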